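\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\M{\mathcal{M}}
\def\RR{\mathcal{R}}
\def\R{\mathbb R}
\def\e{\varepsilon}
\def\ii{\mathrm{i}}
\def\es{\mathsf{e}}

\title{Counting the Valleys in the Fit of Multiexponential Decays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are fitted in the max-norm by $\lambda_1e^{kt}+\lambda_2$, the least error is known to be a quasiconvex function of the rate $k$, so it has a single valley. We extend this theorem to $m$ exponentials with amplitudes of any sign. The error is quasiconvex in each rate, and every sublevel set in the space of ordered rates has at most $C_{m-1}+C_{m-2}<4^m$ components, where $C_j$ are the Catalan numbers. The same bound holds for the number of local best approximations, which improves Braess's bound $m!$. Examples with at least $3^{\lfloor m/2\rfloor}/(m+1)$ valleys show that exponential growth cannot be avoided.
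\end{abstract}

\section{Introduction}

A system with several relaxation mechanisms produces a sum of exponential decays. Mixtures of radioactive isotopes and composite viscoelastic materials are familiar examples. Once the rates are chosen, finding the amplitudes is a linear problem. The difficulty of the fit therefore lies in the shape of the error as a function of the rates.

For one rate and the max-norm this shape is understood. Torvisco, Arias and Cabello S\'anchez \cite{TAC} proved that
\[
\E_\infty(k)=\min_{\lambda_1,\lambda_2}\ \max_{1\le i\le n}|T_i-\lambda_1e^{kt_i}-\lambda_2|,\qquad k<0,
\]
is quasiconvex for all data $T$, and strictly so outside an explicit degenerate case. The algorithm based on this theorem was completed in \cite{ACT}, again for one rate. Biexponential fits are computed in \cite{TAC}, but no theorem there covers them.

For several rates, the closest work is Braess's theory of approximation on an interval \cite{B67,B74,B78}, collected in \cite[Chapters VI and VII]{Bbook}. Best approximations by positive sums are unique, but those by general sums of $m$ exponentials need not be. Using critical point theory, Braess proved that there are at most $m!$ local best approximations; the sharp values $2$ and $3$ for $m=2,3$ also belong to that theory. The question was taken up again by Verf\"urth \cite{V}, whose paper we have not been able to consult. We know of no earlier upper bound of the form $c^m$.

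Our purpose is to extend the theorem of \cite{TAC} to every $m$. Put
\[
K_m=C_{m-1}+C_{m-2},\qquad C_j=\frac1{j+1}\binom{2j}{j}\quad(j\ge0),\qquad C_{-1}=0.
\]
We will show that the error remains quasiconvex in each rate and has at most $K_m$ valleys, whatever the data and the number of observations. We will also show that it can have exponentially many. So the worst case grows exponentially with $m$, and not factorially.

\begin{center}
\begin{tabular}{crrrrrrrrr}
\toprule
$m$ & 1&2&3&4&5&6&7&8&10\\
\midrule
$K_m$ & 1&2&3&7&19&56&174&561&6292\\
$m!$ & 1&2&6&24&120&720&5040&40320&3628800\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{s_upper} leads to the main result, Theorem~\ref{main}. Its new ingredient is an exact identity, Proposition~\ref{identity}, that links the stationary fits of all orders. Section~\ref{s_lower} contains the lower bounds.

In what follows $A\subset\R$ is a nonempty compact set of instants, $T\in C(A)$ is the datum, and $\|\cdot\|$ is the max-norm on $A$. This includes finite samples and intervals. We fix an integer $s\ge0$ and an interval $J\subset\R$ of admissible rates with nonempty interior. For $k\in\R^m$, writing $D=d/dt$, let
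\[
q_k(z)=\prod_{j=1}^m(z-k_j),\qquad G_k=\ker D^sq_k(D),\qquad \E_m(k)=\min_{g\in G_k}\|T-g\|.
\]
If the $k_j$ are distinct and nonzero, $G_k$ consists of the functions $P(t)+\sum_j\lambda_je^{k_jt}$, where $P$ is a polynomial of degree less than $s$. Repeated rates give the usual limits $t^ae^{k_jt}$. The function $\E_\infty$ above is the case $m=s=1$, $J=(-\infty,0)$, and Braess's problem is the case $s=0$, $J=\R$. Since $\E_m$ is symmetric, we count its minima in
\[
\Delta_m=\{k\in J^m:k_1\le\dots\le k_m\}.
\]

The family of approximants is $\G_m=\bigcup_{k\in J^m}G_k$. We write $\G_m^+$ for the set of those $f$ with $f^{(s)}(t)=\sum_{j=1}^ma_je^{k_jt}$, where $a_j\ge0$ and $k_j\in J$, and we put
\[
\delta_m=\inf\{\|T-f\|:f\in\G_m^+\}.
\]

\begin{definition}
A function $h$ on an interval is quasiconvex if $h(y)\le\max\{h(x),h(z)\}$ whenever $x<y<z$, and strictly quasiconvex if this inequality is always strict.

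Regard $\G_m$ as a subset of $C(A)$. An element $f\in\G_m$ is a local best approximation if $\|T-g\|\ge\|T-f\|$ for all $g\in\G_m$ near $f$. It is strict if equality holds near $f$ only for $g=f$.

When $J$ is compact, a valley of $\E_m$ is a nonempty compact set $W\subset\Delta_m$ with $\inf_W\E_m<\inf_{\partial W}\E_m$. The boundary is taken in $\Delta_m$, and $\inf\emptyset=\infty$.
\end{definition}

\section{The valleys of $\E_m$}\label{s_upper}

We will use the following classical fact many times \cite[Part V, Problem 75]{PS}.
\begin{itemize}
\item[(Z)] If $q$ is a real polynomial of degree $N$ with only real zeros, then a nonzero solution of $q(D)g=0$ has at most $N-1$ real zeros, counted with multiplicity.
\end{itemize}
Thus $G_k$ is a Haar space of dimension $s+m$. If $A$ has at most $s+m$ points, then $\E_m\equiv0$, the only valley is $\Delta_m$, and the only local best approximation is $T$. So in this section we fix $m\ge1$ and assume that $A$ has more than $s+m$ points. After describing the spaces $G_k$, we proceed in three stages:
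\begin{enumerate}
\item We move a single rate.
\item We move all the rates, for generic data on a finite set.
\item We pass to arbitrary data.
\end{enumerate}

\subsection{The best approximation for fixed rates}

We need coordinates that stay smooth when rates collide. For a monic polynomial $q$ with only real zeros, let $\RR_q=\{p/q:p\in\R[z],\ \deg p<s+\deg q\}$. For $\rho\in\RR_q$ put
\[
\Lambda\rho(t)=\frac1{2\pi\ii}\oint z^{-s}\rho(z)e^{zt}\,dz .
\]
All contours are circles enclosing every pole of the integrand. The function $\Lambda\rho$ is the inverse Laplace transform of $z^{-s}\rho$, so $\Lambda$ is injective and $\Lambda\RR_q=\ker D^sq(D)$. We write $g_{k,p}=\Lambda(p/q_k)$. This depends smoothly on $k$ and on the coefficients of $p$.

If $f=\Lambda\rho$, write $\rho=p_f/q_f$ in lowest terms with $q_f$ monic. The zeros of $q_f$ are the \emph{rates} of $f$, and $d(f)=\deg q_f$ is its \emph{order}. We have $f\in G_k$ if and only if $q_f$ divides $q_k$. The elements of $\G_m^+$ correspond to $\rho=P+\sum_{j=1}^m a_j/(z-k_j)$, with $\deg P<s$ and $a_j\ge0$.

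To a finitely supported functional $\ell(g)=\sum_i\ell_ig(t_i)$ we attach the function $\phi(z)=z^{-s}\sum_i\ell_ie^{t_iz}$. Then
\begin{equation}\label{pairing}
\ell(\Lambda\rho)=\frac1{2\pi\ii}\oint\rho\phi\,dz,
\qquad
\ell\text{ annihilates }\Lambda\RR_q\iff\phi/q\text{ is entire}.
\end{equation}
The second assertion holds because $\ell(t^ae^{\kappa t})$ is the $a$-th derivative of $z^s\phi$ at $\kappa$.

\begin{lemma}\label{basic}
Let $J$ be compact, let $B\subset A$ have $s+m$ points, and let $j\le m$. There is a constant $c$ such that the coefficients of $p$ are bounded by $c\max_B|g_{k,p}|$ for all $k\in J^j$. Each $G_k$ contains a unique best approximation $\F_k$ to $T$, and both $\F_k$ and $\E_j(k)$ are continuous in $k$.
\end{lemma}

\begin{proof}
By (Z), the linear map $p\mapsto g_{k,p}|_B$ is injective. It is continuous in $k$, so compactness gives $c$. Existence and uniqueness of $\F_k$ are the classical properties of Haar spaces. Let $k^\nu\to k$ and $\F_{k^\nu}=g_{k^\nu,p^\nu}$. As $\|\F_{k^\nu}\|\le2\|T\|$, the $p^\nu$ are bounded. For every fixed $p$ we have $\|T-\F_{k^\nu}\|\le\|T-g_{k^\nu,p}\|$. Hence every limit point of $(\F_{k^\nu})$ is a best approximation in $G_k$, and so equals $\F_k$.
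\end{proof}

\subsection{Moving one rate}

We say that $h\in C(A)$ \emph{alternates} on $\tau_0<\dots<\tau_N$ if $h(\tau_i)=(-1)^ic$ for some $c$ with $|c|=\|h\|$.

\begin{proposition}\label{onerate}
Let $k'\in J^{m-1}$ and $E(\kappa)=\E_m(k',\kappa)$. If $T-F$ alternates on $s+m+1$ points for some $F\in G_{k'}$, then $E$ is constant. Otherwise $E$ is strictly quasiconvex on $J$.
\end{proposition}

\begin{proof}
Let $S=\{\tau_0<\dots<\tau_{s+m}\}\subset A$. We recall the classical duality for Haar spaces \cite[Chapter 3]{Cheney}. There is a unique functional $\ell_{S,\kappa}$ supported on $S$ that annihilates $G_{(k',\kappa)}$ and has $\sum(-1)^i\ell_i=1$, and it satisfies $(-1)^i\ell_i>0$. Moreover
\[
E(\kappa)=\max_S|\ell_{S,\kappa}(T)|,
\]
and the error of the best approximation alternates on every maximizing $S$.

If $F\in G_{k'}$ and $T-F$ alternates on $S$, then
\[
\|T-F\|=|\ell_{S,\kappa}(T)|\le E(\kappa)\le\|T-F\|
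\]
for all $\kappa$. This is the first assertion.

The functionals on $S$ that annihilate $G_{k'}$ form a plane $\Pi$. Those with $\sum(-1)^i\ell_i=1$ form a line in $\Pi$ that misses the origin. The map $\kappa\mapsto\ell_{S,\kappa}$ takes values in this line and is continuous. It is also injective, because for $\kappa\ne\kappa'$ the space $G_{(k',\kappa)}+G_{(k',\kappa')}=G_{(k',\kappa,\kappa')}$ interpolates arbitrary values on $S$. Therefore $\kappa\mapsto\ell_{S,\kappa}(T)$ is either constant or strictly monotone.

Suppose that $\kappa_1<\kappa_2<\kappa_3$ and $E(\kappa_2)\ge\max\{E(\kappa_1),E(\kappa_3)\}$. Choose a maximizing $S$ for $\kappa_2$, and let $F=\F_{(k',\kappa_2)}$. The absolute value of a strictly monotone function is strictly quasiconvex, so $\ell_{S,\kappa}(T)$ must be a constant $c$. Since $(T-F)(\tau_i)=(-1)^ic$, we get $\ell_{S,\kappa}(F)=0$ for all $\kappa$. These functionals span $\Pi$, so $F$ agrees on $S$ with an element of $G_{k'}$. By (Z), $F\in G_{k'}$, and we are in the first case.
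\end{proof}

\subsection{Moving all the rates}\label{ss_all}

In this subsection and the next, $J$ is compact and $A=\{t_1<\dots<t_n\}$ with $n>s+2m+1$. We write $T_i=T(t_i)$, and we regard exponential sums as functions on $\R$.

For $0\le j\le m$ and a permutation $\sigma$ of $\{1,\dots,j\}$, let $J^\sigma$ be the set of $k\in J^j$ fixed by $\sigma$. It is a cube with one coordinate for each cycle of $\sigma$. We call $T$ \emph{generic} if $(T_i)_{i\in S}$ is a regular value of
\begin{equation}\label{sard}
\Gamma\times\R^{s+j}\times\R\longrightarrow\R^S,\qquad (k,p,r)\longmapsto\big(g_{k,p}(t_i)+\e_ir\big)_{i\in S},
\end{equation}
for every $j$ and $\sigma$, every relatively open face $\Gamma$ of $J^\sigma$ (the interior included), every nonempty $S\subset\{1,\dots,n\}$, and all signs $\e_i$. By Sard's theorem almost every $T$ is generic; this device is standard in nonlinear programming \cite{Fuji}. We assume that $T$ is generic until Subsection~\ref{ss_any}.

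For $f\in\G_m$ let
\[
S(f)=\{i:|T_i-f(t_i)|=\|T-f\|\},\qquad w_f(z)=\prod_\kappa(z-\kappa),
\]
where $\kappa$ runs over the distinct \emph{interior} rates of $f$, that is, those in the interior of $J$. Take $k$ with $q_k=q_f$, and take $\sigma$ whose cycles are the groups of equal coordinates of $k$. Then $k$ lies in an open face of $J^\sigma$ of dimension $\deg w_f$. Surjectivity of the differential of \eqref{sard} gives
\begin{equation}\label{count}
|S(f)|\le s+d(f)+\deg w_f+1<n.
\end{equation}
In particular $\|T-f\|>0$.

\begin{definition}
Let $j\le m$, $k\in J^j$ and $f=\Lambda\rho\in G_k$. The pair $(k,f)$ is stationary if there is a functional $\ell$ on $A$ such that:
\begin{enumerate}
\item[(S1)] $\sum|\ell_i|=1$ and $\ell(T-f)=\|T-f\|$;
\item[(S2)] $\phi/q_k$ is entire;
\item[(S3)] the entire function $H=\rho\phi$ satisfies $H(k_a)=0$ if $k_a$ is interior, $H(k_a)\le0$ if $k_a=\min J$, and $H(k_a)\ge0$ if $k_a=\max J$.
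\end{enumerate}
We say that $f$ is stationary if this holds with $q_k=q_f$.
\end{definition}

Condition (S1) says that $\ell$ has norm one, is supported on $S(f)$, and has the signs of $T-f$. By (S2), $\ell(T)=\|T-f\|$.

\begin{lemma}\label{structure}
The pair $(k,f)$ is stationary if and only if $f$ is stationary and
\begin{equation}\label{qk}
q_k=q_f\prod_{\kappa\in I}(z-\kappa)
\end{equation}
for some set $I$ of distinct interior rates of $f$. In that case $\ell$ depends only on $f$, its support is $S(f)$, we have $|S(f)|=s+d(f)+\deg w_f+1$, and
\[
\phi=q_fw_f\psi,\qquad H=p_fw_f\psi,
\]
where $\psi$ is entire and has no real zeros. In particular, $H'\ne0$ at the interior rates of $f$ and $H\neq0$ at its other rates.
\end{lemma}

\begin{proof}
Let $(k,f)$ be stationary. As $q_f$ divides $q_k$, the same $\ell$ shows that $f$ is stationary. The function $H=p_f\cdot(\phi/q_f)$ vanishes at the interior rates of $f$, and $p_f$ does not. So $\psi=\phi/(q_fw_f)$ is entire, and
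\[
\sum_i\ell_ie^{t_iz}=z^sq_fw_f\psi .
\]
The polynomial factor on the right has $s+d(f)+\deg w_f$ real zeros. By (Z) and \eqref{count}, the left side has at most $|\operatorname{supp}\ell|-1\le|S(f)|-1\le s+d(f)+\deg w_f$ real zeros. Hence these are equalities and $\psi$ has no real zeros. Now (S2) shows that $q_k$ divides $q_fw_f$, which gives \eqref{qk}.

The functional $\ell$ annihilates the Haar space $\Lambda\RR_{q_fw_f}$, of dimension $|S(f)|-1$. Together with (S1), this determines it.

Conversely, let $f$ be stationary and let \eqref{qk} hold. Then $\phi=q_fw_f\psi$ by the above, so (S2) holds for $k$. Conditions (S1) and (S3) are unchanged, since $q_k$ and $q_f$ have the same set of zeros.
\end{proof}

We call an interior rate $\kappa$ of a stationary $f$ \emph{rigid} if $H'(\kappa)<0$, and \emph{loose} if $H'(\kappa)>0$. As we will see, this sign tells whether splitting the rate in two raises or lowers the error. Let $b(f)$ be the number of distinct rigid rates of $f$, so that $b(f)\le d(f)$. Let $\M$ be the set of stationary $f\in\G_m$ whose loose rates are all simple zeros of $q_f$.

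\begin{proposition}\label{identity}
The set $\M$ is finite and, as formal power series,
\begin{equation}\label{key}
\sum_{f\in\M}x^{d(f)}(1-x)^{b(f)}\equiv\frac1{1-x}\pmod{x^{m+1}}.
\end{equation}
Moreover, if $k$ is a local minimum of $\E_m$ on $\Delta_m$, then $\F_k\in\M$ and $d(\F_k)=m$.
\end{proposition}

We postpone the proof and first draw the consequences. The constant term of \eqref{key} shows that $\M$ has exactly one element of order $0$.

\begin{lemma}\label{exception}
At most one $f\in\M$ satisfies $b(f)=d(f)\ge1$.
\end{lemma}

\begin{proof}
If $b(f)=d(f)$, then all the rates of $f$ are simple, interior and rigid. So $\rho=P+\sum_\kappa a_\kappa/(z-\kappa)$ and $\phi=q_f^2\psi$. Since $H'(\kappa)=a_\kappa q_f'(\kappa)^2\psi(\kappa)<0$, every $a_\kappa$ has the sign opposite to that of $\psi$ on $\R$.

Let $f$ and $\tilde f$ be two such sums, with $d(\tilde f)\le d(f)$, and suppose that $\psi$ and $\tilde\psi$ have the same sign. By \eqref{pairing}, $\ell(\tilde f)=\sum\tilde a_\kappa\phi(\kappa)\le0$. Therefore
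\[
\|T-\tilde f\|\ge\ell(T-\tilde f)\ge\ell(T)=\|T-f\|.
\]
The reverse inequality is proved in the same way, so equality holds throughout. This forces $\tilde f=f$ on the support of $\ell$, which has $s+2d(f)+1$ points. By (Z), $\tilde f=f$.

Thus each sign of $\psi$ occurs at most once among the sums with $b=d$. The element of order $0$ takes one of the two signs.
\end{proof}

\begin{corollary}\label{catalan}
For generic $T$, the function $\E_m$ has at most $K_m$ local minima on $\Delta_m$.
\end{corollary}

\begin{proof}
A sum of order $m$ lies in $G_k$ for only one $k\in\Delta_m$. So it suffices to count the elements of $\M$ of order $m$. Remove the element of order $0$ from \eqref{key} and multiply by $1-x$ to get
\[
\sum_{f\in\M,\ d(f)\ge1}x^{d(f)}(1-x)^{b(f)+1}\equiv x\pmod{x^{m+1}}.
\]
Substitute the Catalan series $x=\sum_{j\ge1}C_{j-1}u^j$, which satisfies $x(1-x)=u$:
\[
\sum_{f\in\M,\ d(f)\ge1}u^{d(f)}(1-x)^{b(f)+1-d(f)}\equiv\sum_{j\ge1}C_{j-1}u^j\pmod{u^{m+1}}.
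\]
We compare the coefficients of $u^m$. Each $f$ of order $m$ contributes $1$. If $b(f)<d(f)<m$, the contribution is nonnegative, because $(1-x)^{-1}$ has nonnegative coefficients as a series in $u$. By Lemma~\ref{exception} at most one $f$ remains. It has $b(f)=d(f)=d$ with $1\le d<m$, and it contributes $-C_{m-d-1}\ge-C_{m-2}$. So at most $C_{m-1}+C_{m-2}$ elements have order $m$.
\end{proof}

\begin{corollary}\label{positive}
If $T$ is generic and $\delta_m<\delta_{m-1}$, then $\E_m$ has only one local minimum on $\Delta_m$.
\end{corollary}

\begin{proof}
We will find, for each $j<m$, an element of $\M$ with $d=j$ and $b=0$. After these are removed from \eqref{key}, the remaining terms add up to $x^m$ modulo $x^{m+1}$. Looking at the lowest order present, we see that exactly one element remains, which proves the corollary.

Let $j<m$. The infimum $\delta_j$ is attained. Indeed, along a minimizing sequence $(k,p)$ is bounded by Lemma~\ref{basic}. This bounds the polynomial part of $p/q_k$ and its coefficient of $1/z$ at infinity, which is the sum of the nonnegative residues.

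So let $f=\Lambda\big(P+\sum_\kappa a_\kappa/(z-\kappa)\big)$ attain $\delta_j$, with $d\le j$ distinct rates and all $a_\kappa>0$. Having simple poles with positive residues is an open condition on $(k,p)\in J^d\times\R^{s+d}$. Hence $f$ gives a local minimum of $\|T-g_{k,p}\|$ on that set, and so $f$ is stationary; see Subsection~\ref{sss_program}.

The zeros of $\phi=q_fw_f\psi$ inside $J$ are double, so $\phi$ does not change sign on $J$. Some $g\in\G_m^+$ has smaller error than $f$, and then $\ell(g)=\ell(T)-\ell(T-g)>0$. By \eqref{pairing}, $\ell(g)$ is a nonnegative combination of values of $\phi$ on $J$. Thus $\phi\ge0$ on $J$, and $H'(\kappa)=a_\kappa\phi''(\kappa)/2>0$ at every interior rate. So $f\in\M$ and $b(f)=0$.

Suppose that $d<j$, and choose $\zeta\in J$ with $\phi(\zeta)>0$. The Haar space $\Lambda\RR_{q_fw_f\cdot(z-\zeta)}$ has dimension $|S(f)|$, so it contains a function $v$ equal to the sign of $T-f$ at the points $t_i$, $i\in S(f)$. Write
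\[
v=\Lambda\Big(\dot P+\sum_\kappa\frac{\dot a_\kappa}{z-\kappa}+\sum_\kappa\frac{a_\kappa y_\kappa}{(z-\kappa)^2}+\frac a{z-\zeta}\Big),
\]
with $y_\kappa=0$ at the ends of $J$. From $1=\ell(v)=a\phi(\zeta)$ we get $a>0$. For small $\theta>0$, the function
\[
\Lambda\Big(P+\theta\dot P+\sum_\kappa\frac{a_\kappa+\theta\dot a_\kappa}{z-\kappa-\theta y_\kappa}+\frac{\theta a}{z-\zeta}\Big)=f+\theta v+O(\theta^2)
\]
lies in $\G_j^+$ and has smaller error than $f$. This is impossible, so $d=j$.
\end{proof}

\subsection{Proof of Proposition \ref{identity}}

We use the Morse relation for constrained minimization \cite[Chapters 3 and 5]{JJT}, which we now state. Let $h,c_1,\dots,c_N$ be smooth functions on a Euclidean space, and let $\Omega=\{c_1\ge0,\dots,c_N\ge0\}$. Assume that at each point of $\Omega$ the gradients of the active (that is, vanishing) constraints are linearly independent.

A point of $\Omega$ is a \emph{Karush--Kuhn--Tucker (KKT) point} if $\nabla h=\sum\lambda_i\nabla c_i$ there, where the sum runs over the active constraints and $\lambda_i\ge0$. Its \emph{tangent space} is the common kernel of the differentials of these constraints. The point is \emph{nondegenerate} if all these $\lambda_i$ are positive and the Hessian of the Lagrangian $h-\sum\lambda_ic_i$ is nonsingular on the tangent space. Its \emph{index} is the number of negative eigenvalues of that restricted Hessian. Local minima of $h$ on $\Omega$ are KKT points of index $0$.

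\begin{itemize}
\item[(M)] Suppose that $\Omega_R=\Omega\cap\{h\le R\}$ is compact, and that all KKT points in $\Omega_R$ are nondegenerate and have $h<R$. Then they are finitely many, and the sum of $(-1)^{\rm index}$ over them is the Euler characteristic of $\Omega_R$.
\end{itemize}

The proof has three steps. We set up one problem for each permutation, we compute the indices, and we average over the permutations.

\subsubsection{One problem for each permutation}\label{sss_program}

Fix $j\le m$ and a permutation $\sigma$ of $\{1,\dots,j\}$. Let $(P_\sigma)$ be the problem of minimizing $r$ on
\[
\Omega=\{(k,p,r):k\in J^\sigma,\ \ r\pm(T_i-g_{k,p}(t_i))\ge0\text{ for all }i\}.
\]
There is one rate variable, with its two bounds, for each cycle. By \eqref{count}, $r>0$ on $\Omega$, so at most one sign is active for each $i$. Regularity of \eqref{sard} then says that the active gradients are linearly independent.

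Let $\lambda_i$ be the multiplier of an active constraint $r-\e_i(T_i-g_{k,p}(t_i))\ge0$. Put $\ell_i=\e_i\lambda_i$ for such $i$, and $\ell_i=0$ otherwise. Apart from the affine terms coming from the bounds on $k$, the Lagrangian is
\[
\Big(1-\sum|\ell_i|\Big)r+\ell(T)-\ell(g_{k,p}).
\]
Let $\rho=p/q_k$ and $f=g_{k,p}$. The KKT condition in $r$ gives $r=\|T-f\|$ and (S1). The condition in $p$ is (S2). Since $\partial\rho/\partial k_a=\rho/(z-k_a)$, formula \eqref{pairing} gives $\partial\ell(g_{k,p})/\partial k_a=H(k_a)$. For the variable of a cycle this is multiplied by the length of the cycle. So the condition in $k$ is (S3).

Thus the KKT points of $(P_\sigma)$ are exactly the stationary pairs $(k,f)$ with $k\in J^\sigma$. By Lemma~\ref{structure}, the multipliers of all the active constraints, including the bounds, are positive.

Every KKT point has $r=\ell(T)\le\|T\|$. Take $R>\|T\|$. The set $\Omega_R$ is compact by Lemma~\ref{basic}. Its fibre over each $k$ is convex and contains $(p,r)=(0,R)$. Hence it deformation retracts onto a cube, and its Euler characteristic is $1$.

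\subsubsection{The index of a stationary pair}

Let $(k,f)$ be stationary with $k\in J^\sigma$, and let $I$ be as in \eqref{qk}. Consider a variation $(y,\dot p,\dot r)$, where $y$ is fixed by $\sigma$ and $y_a=0$ whenever $k_a$ is an end of $J$. The corresponding derivative of $g_{k,p}$ is
\[
\dot g=\Lambda\Big(\frac{\dot p}{q_k}+\rho\sum_au_a\Big),\qquad u_a=\frac{y_a}{z-k_a}.
\]
It lies in $\Lambda\RR_{q_fw_f}$, a Haar space of dimension $|S(f)|-1$ annihilated by $\ell$.

The variation is in the tangent space when $\dot r+\e_i\dot g(t_i)=0$ for all $i\in S(f)$. Adding these equations with weights $\lambda_i$ gives $\dot r=0$, and then $\dot g=0$ by (Z). So the tangent space is described by
\[
\dot r=0,\qquad \dot p=-p\sum_au_a ,
\]
and the only further restriction on $y$ is that this last expression be a polynomial.

For an interior rate $\kappa$, let $\mu_\kappa$ be its multiplicity in $q_k$, and let $y^\kappa\in\R^{\mu_\kappa}$ consist of the $y_a$ with $k_a=\kappa$. We have $p=p_f\prod_{\kappa\in I}(z-\kappa)$. Hence the restriction is that the coordinates of $y^\kappa$ add up to zero for each $\kappa\notin I$.

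Write $\es_1,\es_2,\dots$ for the elementary symmetric functions. Along a tangent direction,
\[
\frac{p+\theta\dot p}{q_{k+\theta y}}
=\rho\,\frac{1-\theta\es_1(u)}{1-\theta\es_1(u)+\theta^2\es_2(u)-\cdots}
=\rho\,\big(1-\theta^2\es_2(u)+O(\theta^3)\big),
\]
uniformly on the contour. By \eqref{pairing}, half the Hessian of the Lagrangian is therefore
\begin{equation}\label{hessian}
\sum_{a<a'}\frac{y_ay_{a'}}{2\pi\ii}\oint\frac{H(z)\,dz}{(z-k_a)(z-k_{a'})}
=\sum_{\kappa\ \rm interior}H'(\kappa)\,\es_2(y^\kappa).
\end{equation}
The terms with $k_a\ne k_{a'}$ disappear because $H$ vanishes at the interior rates.

Let $c_\kappa$ be the number of cycles of $\sigma$ on $\{a:k_a=\kappa\}$. The vectors $y^\kappa$ fixed by $\sigma$ form a space of dimension $c_\kappa$. On it, $2\es_2=\es_1^2-\sum y_a^2$. This form is negative definite on the hyperplane $\es_1=0$. When $\kappa\in I$, the direction $(1,\dots,1)$ is also allowed. It is orthogonal to that hyperplane for the form, and the form is positive on it since $\mu_\kappa\ge2$. So \eqref{hessian} is nonsingular on the tangent space, and its index is
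\begin{equation}\label{index}
\operatorname{ind}_\sigma(k,f)=\sum_{\kappa\ \rm loose}(c_\kappa-1)+|\{\kappa\in I:\kappa\text{ is rigid}\}|.
\end{equation}

\subsubsection{Averaging over the permutations}

By (M), the stationary pairs are finitely many, and for each $\sigma$
\[
\sum_{(k,f)\ \text{stationary},\ k\in J^\sigma}(-1)^{\operatorname{ind}_\sigma(k,f)}=1 .
\]
We average this over the $j!$ permutations, as in the classical computation of the Euler characteristic of a symmetric product \cite{Mac}. Group the stationary pairs into orbits under permutation of $k$. By Lemma~\ref{structure}, the orbits correspond to the pairs $(f,I)$ with $f$ stationary and $d(f)+|I|=j$. By the orbit--stabilizer formula, each orbit contributes the mean of $(-1)^{\operatorname{ind}_\sigma(k,f)}$ over the stabilizer of $k$.

This stabilizer is a product of symmetric groups, one for each distinct rate. On the symmetric group of degree $\mu_\kappa$, the mean of $(-1)^{c_\kappa-1}$ is $1$ if $\mu_\kappa=1$. It is $0$ if $\mu_\kappa\ge2$, since half of the permutations are odd. By \eqref{index}, an orbit therefore contributes $0$ unless $f\in\M$ and $I$ consists of rigid rates, in which case it contributes $(-1)^{|I|}$. We obtain
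\[
\sum_{f\in\M,\ d(f)\le j}(-1)^{j-d(f)}\binom{b(f)}{j-d(f)}=1\qquad(0\le j\le m),
\]
and this is \eqref{key}.

Finally, let $k$ be a local minimum of $\E_m$ on $\Delta_m$. By symmetry it is a local minimum on $J^m$. So it gives a local minimum of $(P_{\rm id})$, and $(k,\F_k)$ is stationary of index $0$. Here $c_\kappa=\mu_\kappa$. By \eqref{index}, every loose rate has $\mu_\kappa=1$, so it is simple and is not in $I$. No rigid rate is in $I$ either. Hence $\F_k\in\M$ and $d(\F_k)=m$, and Proposition~\ref{identity} is proved.\qed

\subsection{Arbitrary data}\label{ss_any}

We return to a general $A$ and $T$, keeping $J$ compact.

\begin{proposition}\label{valleys}
The function $\E_m$ has at most $K_m$ pairwise disjoint valleys. If $\delta_m<\delta_{m-1}$, it does not have two disjoint valleys.
\end{proposition}

\begin{proof}
Extend $T$ to a bounded continuous function on $\R$, and fix $B\subset A$ with $s+m$ points. Choose finite sets $A_\nu\supset B$, each with more than $s+2m+1$ points, that converge to $A$ in the Hausdorff distance. Choose generic data $T^\nu$ on $A_\nu$ within $1/\nu$ of $T$.

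In any of these problems, an approximant that is at least as good as $0$ belongs to
\[
\{g\in\G_m:\textstyle\max_B|g|\le2\sup|T|+2\}.
\]
By Lemma~\ref{basic} this family is equicontinuous on bounded intervals. So $\max_{A_\nu}|T^\nu-g|\to\|T-g\|$ uniformly on it. It follows that the error functions of $T^\nu$ converge uniformly to $\E_m$, and that their numbers $\delta_{m-1},\delta_m$ converge to those of $T$.

Hence any finite family of valleys for $T$ is a family of valleys for $T^\nu$ when $\nu$ is large. Each valley contains a local minimum, so Corollaries~\ref{catalan} and~\ref{positive} finish the proof.
\end{proof}

To count all the local best approximations we need one more lemma. On an interval, both the lemma and the tangent cone argument are due to Braess \cite{B74,Bbook}. We give the proof for our setting. Here $\G_d$ is regarded as a subset of $C(A)$, and $\G_{-1}=\emptyset$.

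\begin{lemma}\label{strict}
Let $0\le d\le m$. A local best approximation $f$ in $\G_d$ that does not belong to $\G_{d-1}$ is strict in $\G_d$.
\end{lemma}

\begin{proof}
We may assume that $r=\|T-f\|>0$. Let $S=\{t\in A:|T(t)-f(t)|=r\}$, and let $\e$ be the sign of $T-f$ on $S$. Suppose that elements $g_{k^\nu,p^\nu}\ne f$ of $\G_d$ converge to $f$ and have error at most $r$. We pass to subsequences freely. By Lemma~\ref{basic}, $(k^\nu,p^\nu)\to(k,p)$ with $f=g_{k,p}$. The polynomials $p$ and $q=q_k$ are coprime, since $f\notin\G_{d-1}$.

Let $\eta_\nu$ be the norm of $(p^\nu-p,\,q_{k^\nu}-q)$, and let $(\dot p,\dot q)\neq0$ be the limit of this pair divided by $\eta_\nu$. Then
\[
\frac{g_{k^\nu,p^\nu}-f}{\eta_\nu}\longrightarrow v=\Lambda\Big(\frac{\dot pq-p\dot q}{q^2}\Big),\qquad\text{and }\e v\ge0\text{ on }S.
\]
As $p,q$ are coprime and $\deg\dot q<d$, the map $(\dot p,\dot q)\mapsto v$ is injective. In particular $v$ is not identically zero on $\R$.

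We now describe $\dot q$. Let $\kappa$ be a zero of $q$ of multiplicity $\mu$, and let $\kappa+y_1,\dots,\kappa+y_\mu$ be the nearby zeros of $q_{k^\nu}$. Coprime monic factors depend smoothly on their product, so $\es_i(y)=O(\eta_\nu)$ for all $i\ge1$. From $\sum y_a^2=\es_1^2-2\es_2$ we get $\es_i(y)=o(\eta_\nu)$ for $i\ge3$, and also $\es_2(y)\le\es_1(y)^2/2=o(\eta_\nu)$. At an end of $J$ the $y_a$ have a common sign, so $y=O(\eta_\nu)$ and $\es_2(y)=o(\eta_\nu)$. Therefore
\[
\frac{\dot q}q=-\sum_\kappa\Big(\frac{\alpha_\kappa}{z-\kappa}+\frac{\beta_\kappa}{(z-\kappa)^2}\Big).
\]
Here $\beta_\kappa\ge0$; we have $\beta_\kappa=0$ if $\kappa$ is simple or is an end of $J$; and at an end of $J$ the number $\alpha_\kappa$ is zero or points into $J$.

Conversely, any $(\dot p,\alpha,\beta)$ subject to these conditions is the derivative at $\theta=0$ of a curve in $\G_d$, defined for small $\theta\ge0$. Its numerator is $p+\theta\dot p$, and its denominator is the product of the factors
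\[
(z-\kappa-\theta\alpha_\kappa/\mu)^{\mu}-\theta\beta_\kappa(z-\kappa-\theta\alpha_\kappa/\mu)^{\mu-2}.
\]

Let $w=\prod_\kappa(z-\kappa)^{j_\kappa}$, where $j_\kappa=2$ if $\beta_\kappa>0$, $j_\kappa=0$ if $\kappa$ is an end of $J$ with $\alpha_\kappa=0$, and $j_\kappa=1$ otherwise. Let $V=\Lambda\RR_{qw}$. We may perturb $\dot p$, the interior $\alpha_\kappa$, and the remaining nonzero $\alpha_\kappa,\beta_\kappa$, without breaking the conditions. These are $\dim V$ parameters, and they are mapped linearly and injectively into $V$. So every element of $V$ near $v$ is the derivative of a curve in $\G_d$ starting at $f$.

Some $v'\in V$ has $\e v'>0$ on $S$. If not, separation and Carath\'eodory's theorem give distinct points $\tau_i\in S$ and $\lambda_i>0$ with $\sum\lambda_i\e(\tau_i)g(\tau_i)=0$ for all $g\in V$. By (Z) there are more than $\dim V$ such points. Since $\e v\ge0$, the function $v$ vanishes at all of them, which contradicts (Z).

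For small $\eta>0$, the direction $v+\eta v'$ is thus tangent to a curve in $\G_d$, and $\e(v+\eta v')>0$ on the compact set $S$. The error decreases along this curve, contrary to the hypothesis on $f$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{main}
Let $A\subset\R$ be compact and nonempty, $T\in C(A)$, $s\ge0$ and $m\ge1$, and let $J$ be any interval with nonempty interior.
\begin{enumerate}
\item As a function of any one rate, $\E_m$ is either constant or strictly quasiconvex.
\item Each of the following is at most $K_m=C_{m-1}+C_{m-2}$:
\begin{enumerate}
\item the number of connected components of $\{k\in\Delta_m:\E_m(k)\le r\}$, for any $r$;
\item the number of strict local minima of $\E_m$ on $\Delta_m$;
\item the number of local best approximations to $T$ in $\G_m$.
\end{enumerate}
\item If $\delta_m<\delta_{m-1}$ holds for $T$ or for $-T$, each of these three numbers is at most $1$.
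\end{enumerate}
\end{theorem}

\begin{proof}
The case in which $A$ has at most $s+m$ points was settled at the start of the section. Part 1 is Proposition~\ref{onerate}. For the other parts, suppose first that $J$ is compact. By Proposition~\ref{valleys}, it suffices to turn $N$ objects of each kind into $N$ disjoint valleys. Note that $T$ and $-T$ have the same $\E_m$.

(a) A compact sublevel set with at least $N$ components is the union of $N$ disjoint nonempty compact sets. Small closed neighbourhoods of these sets are disjoint valleys.

(b) Take small closed balls around the minima.

(c) Let $f$ be a strict local best approximation, and put $Z_f=\{k\in\Delta_m:\F_k=f\text{ on }A\}$. This set is compact. It is nonempty, because a local minimum of the error on a linear space $G_k$ is global. By continuity of $\F_k$, we have $\E_m(k)>\|T-f\|$ for $k\notin Z_f$ close to $Z_f$. So small closed neighbourhoods of $Z_f$ are valleys. The sets $Z_f$ are pairwise disjoint, and the bounds follow for strict local best approximations.

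Any local best approximation in $\G_m$ lies in $\G_d\setminus\G_{d-1}$ for some $d\le m$, and it is strict in $\G_d$ by Lemma~\ref{strict}. There are at most $K_d$ of these for $d\ge1$, and at most one for $d=0$. So the local best approximations in $\G_m$ are finitely many. If one of them were not strict in $\G_m$, the nearby elements with the same error would give infinitely many. Hence all are strict, and (c) is proved.

A general $J$ is an increasing union of compact intervals. Finitely many strict local minima, or local best approximations, remain so for all large intervals of this family. An increasing union of sets with at most $N$ components has at most $N$ components. Finally, the inequality $\delta_m<\delta_{m-1}$ passes to all large intervals, since their values of $\delta_m$ decrease to that of $J$ and their values of $\delta_{m-1}$ are at least that of $J$.
\end{proof}

\begin{remark}
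Take $m=s=1$, $J=(-\infty,0)$ and $A$ finite. Since $K_1=1$, part 2(a) says that $\E_\infty$ is quasiconvex. The constant case of Proposition~\ref{onerate} is the one in which $T$ minus a constant alternates on three points. So we recover the whole main theorem of \cite{TAC}, including its condition for strictness.
\end{remark}

\begin{remark}
For $s=1$ and negative rates, part 3 applies whenever $m$ decays with nonnegative amplitudes, plus a constant, fit strictly better than $m-1$ such decays plus a constant. The conclusion concerns the fit with \emph{unrestricted} amplitudes. This part is a close relative of Braess's uniqueness theorems for positive sums \cite{B67,Bbook}; our main contribution is part 2.
\end{remark}

\section{Data with many valleys}\label{s_lower}

We now show that $K_m$ is attained for $m\le3$, and that it cannot be replaced by any subexponential bound. In particular, $\E_2$ need not be quasiconvex on $\Delta_2$, and no continuous change of coordinates can repair this. Put
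\[
L_m=\max\Big\{m,\ \frac{3^{\lfloor m/2\rfloor}}{m+1}\Big\}.
\]

\subsection{Equally spaced observations}

\begin{theorem}\label{lower}
For all $m$, $s$ and $J$ there are data on at most $s+2m$ equally spaced instants such that $Z=\{k\in\Delta_m:\E_m(k)=0\}$ is a finite disjoint union of at least $L_m$ nonempty closed subsets of $\Delta_m$. When $J=\R$, no element of $\G_{m-1}$ interpolates these data.
\end{theorem}

\begin{proof}
Let $h\ge1$, $A=\{0,1,\dots,s+m+h-1\}$ and $\pi_k(z)=\prod_j(z-e^{k_j})$. The restrictions to $A$ of the elements of $G_k$ are the solutions of the linear recurrence with characteristic polynomial $(z-1)^s\pi_k(z)$. Given a linear form $U$ on the polynomials of degree less than $m+h$, choose $T$ whose $s$-th forward difference at $i$ is $U(z^i)$, for $0\le i<m+h$. Then
\begin{equation}\label{prony}
k\in Z\iff U(P\pi_k)=0\ \text{ whenever }\deg P<h .
\end{equation}
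Let $Y$ be the interior of $\{e^\kappa:\kappa\in J\}$. We make two choices of $U$.

\emph{First example.} Take $h=1$, $\xi\in Y$, $\eta>0$ and $U(P)=\operatorname{Re}P(\xi+\ii\eta)$. Let
\[
\Theta(k)=\sum_j\arg(\xi+\ii\eta-e^{k_j})\in(0,m\pi).
\]
By \eqref{prony}, $k\in Z$ exactly when $\Theta(k)$ is one of the $m$ numbers $\pi/2,3\pi/2,\dots,(m-\frac12)\pi$. As $\eta\to0$, $\Theta(k)$ tends to $0$ if all $e^{k_j}<\xi$, and to $m\pi$ if all $e^{k_j}>\xi$. So for small $\eta$ the continuous function $\Theta$ takes all these $m$ values, and they split $Z$ into $m$ closed sets. Sheets of this kind appear in the work of N{\o}rsett and Wanner on rational approximation with real poles \cite{NW}.

\emph{Second example.} Let $M=\lfloor m/2\rfloor\ge1$. Call a sequence $(n_0,\dots,n_h)$ of nonnegative integers \emph{admissible} if its sum is $M$ and no two consecutive terms are zero. Counting by the number $j$ of nonzero terms, the number of admissible sequences of all lengths is
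\[
\sum_{j=1}^M\binom{M-1}{j-1}2^{j+1}=4\cdot3^{M-1}.
\]
All of them have $0\le h\le2M$. So we can fix an $h$ shared by at least $4\cdot3^{M-1}/(2M+1)$ of them. This number exceeds both $3^M/(m+1)$ and $1$; in particular $h\ge1$.

Choose $\xi_1<\dots<\xi_h$ in $Y$. They cut $Y$ into open intervals $Y_0<\dots<Y_h$. With $\omega(z)=\prod_a(z-\xi_a)$ and $\eta>0$, set
\[
U(P)=[z^{m+h-1}]P-\frac1\eta\sum_{a=1}^h\frac{P(\xi_a)}{\omega'(\xi_a)},
\]
where the first term is the coefficient of $z^{m+h-1}$. Testing \eqref{prony} on the basis $\omega/(z-\xi_a)$ gives
\[
Z=\{k\in\Delta_m:\pi_k(\xi_1)=\dots=\pi_k(\xi_h)=\eta\}.
\]
On $Z$ no zero of $\pi_k$ meets a point $\xi_a$. So the numbers of zeros in $Y_0,\dots,Y_h$ are locally constant on $Z$. It remains to show that, for small $\eta$, each admissible sequence is realized by a point of $Z$ with $N_a$ zeros in $Y_a$, where $N_a=2n_a$ for $a\ge1$ and $N_0=2n_0+m-2M$.

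Assign each $\xi_a$ to one of the intervals $Y_{a-1},Y_a$ whose term in the sequence is nonzero. Such an interval receives at most two points and is to contain at least two zeros. So there is a monic polynomial $\pi^0$ of degree $m$, with simple zeros that include all the $\xi_a$, such that each $Y_a$ has $N_a$ zeros when its assigned points are counted.

The number of zeros of $\pi^0$ greater than $\xi_a$ is the even number $N_a+\dots+N_h$ if $\xi_a$ is assigned to $Y_{a-1}$, and one less if it is assigned to $Y_a$. Hence $(\pi^0)'(\xi_a)$ is positive in the first case and negative in the second. On passing to $\pi^0+\eta$ with small $\eta>0$, the zero at $\xi_a$ moves left in the first case and right in the second. So it enters its assigned interval, while the other zeros stay in theirs. Thus $\pi^0+\eta=\pi_k$ for some $k\in Z$ with the required numbers of zeros. One $\eta$ serves for all the finitely many sequences.

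Finally, let $J=\R$. An interpolant in $\G_{m-1}$ would give $k'$ with $\E_m(k',\kappa)=0$ for every $\kappa$. In the first example this fails because $\Theta$ is continuous and strictly increasing in $\kappa$. In the second it fails at $e^\kappa=\xi_1$.
\end{proof}

\subsection{Observations on a whole interval}

Let $c_m$ be the largest number of local best approximations in $\G_m$ that a continuous function on a compact interval can have, with $s=0$ and $J=\R$. This is the quantity that Braess bounded by $m!$.

\begin{corollary}
For every $m\ge1$ we have $L_m\le c_m\le K_m$.
\end{corollary}

\begin{proof}
The upper bound is part of Theorem~\ref{main}. For the lower bound, take the data of Theorem~\ref{lower} on $A^0=\{0,\dots,n-1\}$, with $Z=Z_1\cup\dots\cup Z_N$ and $N\ge L_m$. Choose pairwise disjoint open sets $O_a\supset Z_a$ in $\Delta_m$, and interpolants $g_a$ with rate vectors in $Z_a$. Let $A=[-1,n]$ and $R>\max_a\|g_a-g_1\|$.

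Let $\theta_\nu:A\to[-1,1]$ be continuous, vanish at distance at least $1/\nu$ from $A^0$, and take both values $\pm1$ within $1/\nu$ of each point of $A^0$. Put $T^\nu=g_1+R\theta_\nu$. As the $g_a$ agree on $A^0$,
\[
r_\nu=\max_a\|T^\nu-g_a\|\longrightarrow R .
\]
Let $W_\nu\subset\Delta_m$ be the sublevel set at height $r_\nu$ of the error function of $T^\nu$. It is closed and meets every $O_a$.

We claim that any points $k^\nu\in W_\nu$, chosen for infinitely many $\nu$, have a subsequence converging to a point of $Z$. Take $f_\nu\in G_{k^\nu}$ with $\|T^\nu-f_\nu\|\le r_\nu$. The inequality of Borwein and Erd\'elyi \cite{BE} states that
\[
|f'(t)|\le\frac{(2m-1)\|f\|}{\operatorname{dist}(t,\partial A)}
\]
inside $A$ for sums $f$ of $m$ real exponentials, and it extends to repeated rates by continuity. So a subsequence of $(f_\nu)$ converges, locally uniformly inside $A$, to some $f$.

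Where $\theta_\nu=\pm1$ we have $\pm(f_\nu-g_1)\ge R-r_\nu$. Hence $f=g_1$ on $A^0$. Along a further subsequence, the polynomials $q_{k^\nu}$ scaled to norm one converge to a nonzero polynomial $q$ with only real zeros, and $q(D)f=0$ in the sense of distributions. No element of $\G_{m-1}$ interpolates the data, so $\deg q=m$. Therefore the $k^\nu$ converge, and their limit is in $Z$.

By the claim, for large $\nu$ the set $W_\nu$ is compact and contained in $\bigcup_aO_a$. Fix such a $\nu$, and let $k$ minimize the error on the compact set $W_\nu\cap O_a$. Then $\F_k$ has order $m$, since otherwise $W_\nu$ would be unbounded. Every approximant better than $\F_k$ has its rate vector in the compact set $W_\nu\setminus O_a$. If such approximants converged to $\F_k$, Lemma~\ref{basic} would give $\F_k\in G_{k'}$ with $k'\in\Delta_m$ and $k'\ne k$, which is impossible for a sum of order $m$. So each $O_a$ yields a different local best approximation to $T^\nu$.
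\end{proof}

\section{Final Remarks}

We have not determined the exact rate of growth. Our bounds give
\[
\sqrt3\le\liminf_{m\to\infty}c_m^{1/m}\le\limsup_{m\to\infty}c_m^{1/m}\le4,
\]
and we do not claim that $K_m$ is sharp for $m\ge4$.

Identity \eqref{key} is exact, and in Corollary~\ref{catalan} we used only that $b(f)<d(f)$ with one exception of positive order. Further restrictions on the number of rigid rates are a natural way to seek a smaller bound.

The proof depends on the max-norm through the count of extremal points in \eqref{count}. It does not address the question raised in \cite{TAC} about quasiconvexity for the Euclidean norm.

\end{document}
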